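# A Short Proof of Convergence for Simulated Annealing with a Record-Dependent Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli (2000) proved convergence in probability for a variant of the simulated annealing algorithm of Bohachevsky, Johnson and Stein. His theorem concerns a continuous function with finitely many global minima on a convex body. It requires candidate densities bounded above and below on a ball, a slowly decreasing deterministic term in the temperature, and a condition linking the cooling exponent to the volumes of the level sets. We give a short, self-contained proof under the same hypotheses. It combines one exit estimate and one entrance estimate through the time of the last visit to a level set.

**Key words:** Simulated annealing; Continuous global optimization; Cooling schedule; Last-exit decomposition

## 1. Introduction

Simulated annealing, which originated in combinatorial optimization [3, 7], is a standard method for approximating

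$$f^*=\min_{x\in X}f(x),\qquad X\subset\mathbb R^d .$$

Starting from a point $Y_0\in X$ and a temperature $c_0\ge 0$, it repeats the following steps for $k=0,1,\dots$

1. Draw a candidate $X_{k+1}$ from a distribution $D(\cdot\,;Y_k,z_k)$, where $z_k$ lists the points evaluated so far and their values.
2. If the candidate is feasible, set $Y_{k+1}=X_{k+1}$ with probability
$$\min\left\{1,\ \exp\frac{f(Y_k)-f(X_{k+1})}{c_k}\right\}.$$
In every other case set $Y_{k+1}=Y_k$.
3. Update the list and compute the temperature $c_{k+1}$.

Convergence when candidates can fall anywhere in $X$ is treated in [1]. Schedules that allow local candidates are analysed in [8, 10], and the case of known $f^*$ in [11]. Noise that depends on the function value has also been studied for gradient methods [5].

Our subject is the main result of Locatelli [9, Theorem 2], on a cooling schedule going back to [2]. The only proof we know is the original one, which follows the scheme of [8]. It uses two lemmas, an auxiliary theorem and six remarks, one of them quoted from a technical report, and ends with the case analysis of a recursive inequality.

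The proof below is shorter for two reasons.

* We decompose according to the *last* visit to a level set. It is then enough to know that the algorithm returns at some time within a block of iterations. No estimate for staying in the set over several steps is needed, and the recursion and its case analysis are replaced by a geometric series.
* We lead the iterates through homothetic copies of one fixed set, and stop as soon as the function value is low. The route does not have to avoid the other minima. This removes the choice of a nearest minimum, the distance estimates that go with it, and the quoted volume lemma.

Several ideas are retained from [9]: the comparison of exit and entrance probabilities, the one-step computation in Lemma 1, and the observation that a good record keeps the temperature high away from the minima. The use of the harmonic series, also present in [9], is customary for logarithmic cooling (cf. [6]). Last-exit decompositions are classical for Markov chains [4], and homothetic copies are a standard tool in convexity. No result of these works is assumed.

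Section 2 fixes the algorithm and the hypotheses. Section 3 derives the theorem from two lemmas, which are proved in the Appendix.

## 2. The algorithm and the assumptions

Let $m$ be Lebesgue measure and $S(x,r)$ the closed ball with centre $x$ and radius $r$. Candidates are drawn from $S(Y_k,R)$, where $R>0$ is fixed. For $k\ge1$ the temperature is

$$c_k=\alpha\,[f(Y_k)-f_k^*+t_k]^g,\qquad f_k^*=\min\{f(Y_1),\dots,f(Y_k)\}. \tag{1}$$

Here $\alpha,g>0$, and $\{t_k\}$ is a deterministic, positive, nonincreasing sequence with limit $0$. The level sets are

$$B_\epsilon=\{x\in X: f(x)\le f^*+\epsilon\}.$$

The hypotheses are those of [9].

**ASSUMPTION 1.** *The function $f$ is continuous, and $X$ is a compact convex set with nonempty interior.*

**ASSUMPTION 2.** *The set of global minima is finite: $X^*=\{x_1^*,\dots,x_n^*\}$.*

Let $C^i_\epsilon$ be the connected component of $B_\epsilon$ containing $x_i^*$, and put $s(\epsilon)=\min_i m(C^i_\epsilon)$. Every sufficiently small homothetic copy of $X$ with centre $x_i^*$ lies in $C_\epsilon^i$. Hence $C_\epsilon^i$ meets each neighbourhood of $x_i^*$ in a set of positive measure, and in particular $s(\epsilon)>0$.

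**ASSUMPTION 3.** *For some $\delta>0$,*

$$m(B_{\epsilon+\epsilon^{g-\delta}}\setminus B_\epsilon)+e^{-1/(\alpha\epsilon^\delta)}=o(s(\epsilon))\qquad(\epsilon\to0).$$

**ASSUMPTION 4.** *There are constants $q,Q>0$ such that, for all $x\in X$, all $k$ and $z_k$, and all measurable $C\subseteq S(x,R)\cap X$,*

$$q\,m(C)\le D(C;x,z_k)\le Q\,m(C).$$

In [9] the quantifiers of Assumption 4 are printed in the opposite order, but the proofs use uniform constants, as we do. Some uniformity is indispensable: otherwise the steps could shrink so fast that, with positive probability, the iterates never leave a small neighbourhood of $Y_0$.

Finally, with

$$\Delta F=\max_{x\in X}f(x)-f^*,\qquad N=\left\lfloor\frac{4\operatorname{diam}(X)}{R}\right\rfloor+1,$$

the sequence $\{t_k\}$ is required to satisfy

$$t_k\ge\left[\frac{N\,\Delta F}{\alpha\log k}\right]^{1/g}\qquad(k\ge2). \tag{2}$$

## 3. Convergence in probability

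Let $\mathcal F_k$ be the history of the algorithm up to the choice of $Y_k$, and put $L=N+1$. For a given $\epsilon>0$ and $k\ge1$ consider the events

$$E_k=\{f_k^*\le f^*+\epsilon\},\qquad H_k=\{Y_j\in B_\epsilon\text{ for some }j\in[k,k+L]\}.$$

Thus $E_k$ says that $B_\epsilon$ has been visited at one of the times $1,\dots,k$. A bar denotes the complement of an event.

The first lemma bounds the probability of leaving $B_\epsilon$ in one step.

**LEMMA 1.** *Under Assumptions 1 and 4, for all $\epsilon,\delta>0$ and $k\ge1$,*

$$P[Y_k\in B_\epsilon,\ Y_{k+1}\notin B_\epsilon]\le v_k(\epsilon):=Q\,m(B_{\epsilon+\epsilon^{g-\delta}}\setminus B_\epsilon)+\exp\left(-\frac{\epsilon^{g-\delta}}{\alpha(\epsilon+t_k)^g}\right).$$

The proof is in Appendix A. As $k\to\infty$, the bound $v_k(\epsilon)$ decreases to

$$v(\epsilon)=Q\,m(B_{\epsilon+\epsilon^{g-\delta}}\setminus B_\epsilon)+e^{-1/(\alpha\epsilon^\delta)}.$$

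The second lemma bounds the probability of entering $B_\epsilon$.

**LEMMA 2.** *Under Assumptions 1, 2, 4 and condition (2), there are $\epsilon_0,\gamma>0$ such that, for all $\epsilon\in(0,\epsilon_0]$ and $k\ge1$,*

$$P[H_k\mid\mathcal F_k]\ge\frac{\gamma s(\epsilon)}{k+N}, \tag{3}$$

$$P[H_k\mid\mathcal F_k]\ge\gamma s(\epsilon)\quad\text{on }E_k. \tag{4}$$

The proof is in Appendix B. We can now prove the result of [9].

**THEOREM 1.** *Under Assumptions 1–4 and condition (2), the algorithm with cooling schedule (1) satisfies*

$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=1\qquad\text{for every }\epsilon>0.$$

*Proof.* Take $\delta$ from Assumption 3, fix $\epsilon\le\epsilon_0$, and write $\lambda=\gamma s(\epsilon)>0$. Since $\overline E_{k+L}\subseteq\overline E_k\cap\overline H_k$, applying (3) at $k=1,1+L,1+2L,\dots$ gives

$$P[\overline E_{1+pL}]\le\prod_{i=1}^{p}\left(1-\frac{\lambda}{iL}\right)\to0\qquad(p\to\infty).$$

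The events $\overline E_k$ decrease, so $P[\overline E_k]\to0$.

Suppose that $E_k$ holds but $Y_k\notin B_\epsilon$. Let $j=k-1-h$, with $0\le h\le k-2$, be the last time before $k$ at which $Y_j\in B_\epsilon$. Then the step from $j$ to $j+1$ leaves $B_\epsilon$. Moreover, at each of the $\lfloor h/L\rfloor$ times

$$\ell=j+1+iL,\qquad 0\le i<\lfloor h/L\rfloor,$$

the event $E_\ell$ holds and $H_\ell$ fails. As $H_\ell\in\mathcal F_{\ell+L}$, successive conditioning with (4) and Lemma 1 bounds the probability of all this by $v_j(\epsilon)(1-\lambda)^{\lfloor h/L\rfloor}$. Summing over $h$,

$$P[Y_k\notin B_\epsilon]\le P[\overline E_k]+\sum_{h=0}^{k-2}v_{k-1-h}(\epsilon)\,(1-\lambda)^{\lfloor h/L\rfloor}.$$

The series $\sum_{h\ge0}(1-\lambda)^{\lfloor h/L\rfloor}$ has sum $L/\lambda$, so dominated convergence yields

$$\limsup_{k\to\infty}P[Y_k\notin B_\epsilon]\le\frac{L}{\gamma}\cdot\frac{v(\epsilon)}{s(\epsilon)}. \tag{5}$$

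The left side of (5) is a nonincreasing function of $\epsilon$, and the right side tends to $0$ as $\epsilon\to0$ by Assumption 3. Hence the left side vanishes for every $\epsilon>0$. ∎

## 4. Conclusion

We have reproved the convergence theorem of [9] with its hypotheses unchanged, including the constant in (2). Inequality (5) summarizes the argument. In the long run, excursions from $B_\epsilon$ begin at a rate of at most $v(\epsilon)$, and their mean length is $O(1/s(\epsilon))$. Assumption 3 says precisely that $v(\epsilon)/s(\epsilon)$ tends to zero.

## Appendix

### A. Proof of Lemma 1

Condition on $\mathcal F_k$ and suppose that $Y_k\in B_\epsilon$. Since $f_k^*\ge f^*$, we have $c_k\le\alpha(\epsilon+t_k)^g$. There are two ways to leave $B_\epsilon$.

* The candidate falls in $B_{\epsilon+\epsilon^{g-\delta}}\setminus B_\epsilon$. By Assumption 4, the probability of this is at most the first term of $v_k(\epsilon)$.
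* An ascent larger than $\epsilon^{g-\delta}$ is accepted. This has probability at most $\exp(-\epsilon^{g-\delta}/c_k)$, which is at most the second term. ∎

### B. Proof of Lemma 2

We reach a fixed level set $B_\eta$ within $N$ steps, and then $B_\epsilon$ in one more.

*The last step.* Choose $r\in(0,R/2]$ so that the balls $S(x_i^*,r)$ are pairwise disjoint. By compactness and continuity, their union contains $B_\eta$ for some $\eta>0$. Put $\epsilon_0=\eta/2$ and let $\epsilon\le\epsilon_0$. Being connected, $C^i_\epsilon$ lies in $S(x_i^*,r)$. Therefore, for every $y\in B_\eta$, the ball $S(y,R)$ contains one of the sets $C^i_\epsilon$.

From any point of $B_\eta$, the candidate thus falls in $B_\epsilon$ with probability at least $q\,s(\epsilon)$. When it does, the next iterate is in $B_\epsilon$, because either the move is a descent or the current iterate is already there. Let $\tau=\inf\{j\ge k:Y_j\in B_\eta\}$. Conditioning at time $\tau$ gives

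$$P[H_k\mid\mathcal F_k]\ge q\,s(\epsilon)\,P[\tau\le k+N\mid\mathcal F_k]. \tag{6}$$

*The first $N$ steps.* The set $K=B_\eta\cap S(x_1^*,R/4)$ has positive measure, as noted in Section 2. Given $\mathcal F_k$, define

$$K_i=\left(1-\frac iN\right)Y_k+\frac iN\,K,\qquad i=0,\dots,N.$$

Then $K_0=\{Y_k\}$ and $K_N=K$. By convexity $K_i\subseteq X$, and $m(K_i)\ge N^{-d}m(K)$ for $i\ge1$. The difference between a point of $K_{i+1}$ and a point of $K_i$ has the form

$$\frac1N(w-Y_k)+\frac iN(w-w'),\qquad w,w'\in K,$$

so its norm is at most $R/4+R/2<R$. By Assumption 4, a candidate drawn from any point of $K_i$ falls in $K_{i+1}$ with probability at least $\beta=qN^{-d}m(K)$. In particular $\beta\le1$.

Records do not increase. So if $0\le i<N$ and $Y_{k+i}\notin B_\eta$, formula (1) gives

$$c_{k+i}\ge\theta:=\alpha\left[\max\{0,\ f^*+\eta-f_k^*\}+t_{k+N}\right]^g,$$

and a feasible candidate is accepted with probability at least $e^{-\Delta F/\theta}$. Note that $\theta$ is $\mathcal F_k$-measurable.

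Let $G_i=\{\tau\le k+i\}\cup\{Y_{k+i}\in K_i\}$. On $G_i$, either $\tau\le k+i$, in which case $G_{i+1}$ holds, or $Y_{k+i}\in K_i\setminus B_\eta$. In both cases $P[G_{i+1}\mid\mathcal F_{k+i}]\ge\beta e^{-\Delta F/\theta}$. Now $G_0$ is certain, and $G_N=\{\tau\le k+N\}$ because $K_N\subseteq B_\eta$. Multiplying the $N$ bounds and using (6),

$$P[H_k\mid\mathcal F_k]\ge q\beta^N s(\epsilon)\,e^{-N\Delta F/\theta}. \tag{7}$$

*The two bounds.* By (2), we always have $\theta\ge\alpha t_{k+N}^g\ge N\Delta F/\log(k+N)$, so the exponential in (7) is at least $1/(k+N)$. On $E_k$ we have $f_k^*\le f^*+\eta/2$, so $\theta\ge\alpha(\eta/2)^g$. Both (3) and (4) follow with

$$\gamma=q\beta^N\exp\left(-\frac{N\Delta F}{\alpha(\eta/2)^g}\right),$$

which depends on neither $\epsilon$ nor $k$. ∎
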